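# Which Means Are Easy to Learn: a Dichotomy for Aggregating Bounded-Degree Layers under Smoothed Cross-Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised learning on a graph with $K$ layers can be carried out by merging the layers through a weighted generalized mean with exponent $\alpha$ and fitting the weights to validation labels. The guarantee known for this bilevel problem, due to Venturini, Cristofari, Rinaldi and Tudisco, concerns stationary points. In this work, we determine for which exponents it can be strengthened to approximate global optimality, and we study how many validation labels are needed. We assume two classes, layers of bounded weighted degree, a fixed range for the regularization parameter, a fixed exponent, a fixed small accuracy, and a cross-entropy loss smoothed by a constant offset.

For $0<\alpha\le1$, a constant number of layers is always nearly optimal, the problem has a polynomial-time approximation scheme, and $\Theta(\log K)$ validation labels are necessary and sufficient. For every other exponent, $\Omega(K)$ layers can be necessary, and approximating the optimum is NP-hard (for rational $\alpha$). For $\alpha\le0$, the number of labels is $\Theta(K)$. For $\alpha>1$, it is $\Theta(K^{1-1/\alpha})$ on edge-disjoint layers, $\Theta(K^{1-1/\alpha}\log K)$ when two layers may share an edge, and at least $K^{1-1/\alpha}(\log K)^{\omega(1)}$ when three may. All the negative results also hold without smoothing.

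## I. Introduction

Laplacian regularization classifies the nodes of a graph by spreading a set of known labels along its edges [2]. When the same nodes are linked by several kinds of relations, one must also decide how much each relation should count. This decision becomes more demanding as the number $K$ of layers grows, as happens when layers represent time windows, products or relation types.

Venturini et al. [1] let the data make the decision. They merge the layers entry by entry with a generalized mean, run label propagation on the result, and choose the exponent $\alpha$, the layer weights $\beta$ and the regularization parameter $\lambda$ to minimize a validation loss. Assuming a Lipschitz gradient, they prove that an inexact Frank–Wolfe method reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations. Their implementation searches over $\alpha\in[-20,20]$ and uses several starting points.

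Two questions separate this guarantee from a guarantee that good layers have been found. First, can one efficiently compute a point that is nearly optimal, and not just stationary? Second, how many validation labels are needed before a small validation loss implies a small loss on the other nodes? All exponents give the same number of parameters, so one might expect the answers to depend little on $\alpha$.

In this work, we show that both answers change abruptly at $\alpha=0$ and at $\alpha=1$. For bounded-degree layers, a smoothed loss and a fixed $\alpha\in(0,1]$, the global optimum can be approximated to any fixed accuracy in polynomial time, and logarithmically many labels suffice. Outside this interval, it is NP-hard to decide whether any parameter choice is noticeably better than a coin toss, and every learner needs a number of labels polynomial in $K$. For the model of [1] itself, with no smoothing and with $\alpha$ ranging over $[-a,a]$, we obtain NP-hardness and a lower bound of $\Omega(K)$ labels.

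## II. Related Work on Learning Graph Weights

We briefly review the results closest to ours and the sources of the ideas we use.

Tsuda et al. [3] and Karasuyama and Mamitsuka [4] learn linear combinations of layers, while Mercado et al. [5] use matrix power means, which differ from the entrywise means considered here. Palmieri et al. [6] extend the analysis of [1] to away-step and pairwise methods with approximate hypergradients. Their guarantees also concern stationarity. Bolte et al. [7] prove hardness results for general bilevel programs, whereas our inner problem is a fixed, strongly convex quadratic.

On the statistical side, Balcan and Sharma [8] study learning the graph from a sample of problem instances, and Du et al. [9] prove a $\Theta(\log N)$ pseudo-dimension for one-parameter label propagation families on $N$ nodes. Nguyen and Nguyen [10] treat many hyperparameters, and Pardeshi et al. [11] treat scalar weighted power means. The bounds in the last two works grow at least linearly with the number of parameters, so they do not give the sublinear bounds proved here.

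The closest analogue is multiple kernel learning. Cortes et al. [12] obtain sample bounds of order $\log K$ for convex combinations of $K$ kernels and of order $\sqrt K$ under an $\ell_2$ constraint; see also [13]. On edge-disjoint layers, a generalized mean with $\alpha\ge1$ is a linear combination with an $\ell_\alpha$ constraint, and our exponents agree with theirs. Their proofs concern norm-bounded linear predictors. Here the weights act through a matrix inverse, and the mean is nonlinear on shared edges.

Our approximation scheme uses Maurey's sampling argument [14], whose algorithmic use in $\ell_p$ appears in Barman [15]. Grid search for polynomials on the simplex is analyzed by de Klerk et al. [16]. Our reductions use continuous formulas for the independence number, in the tradition of Motzkin and Straus [17]; the multilinear one appears in [18]. The bound for two overlapping layers combines the quantum argument of Kerenidis and de Wolf [19] with a Hilbert space embedding of the kind studied by Hein and Bousquet [20]. A link between uniform convergence and locally decodable codes was found by Briët et al. [21].

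## III. Learning the Layer Weights

### Problem Set-up

Let $A^{(1)},\dots,A^{(K)}$ be symmetric nonnegative $N\times N$ adjacency matrices with zero diagonal. For $a\in\mathbb R_+^K$ and $\beta$ in the closed unit simplex, put

$$M_\alpha(a;\beta)=\Big(\sum_k\beta_ka_k^\alpha\Big)^{1/\alpha},\qquad M_0(a;\beta)=\prod_ka_k^{\beta_k}.$$

Indices with $\beta_k=0$ are dropped. For $\alpha\le0$, the mean is zero if a remaining $a_k$ is zero. Recall that $M_\alpha$ is nondecreasing in $\alpha$ and positively homogeneous in $a$.

Applying $M_\alpha$ entrywise to the layers gives a matrix $A(\alpha,\beta)$ with Laplacian $L$. Let $Y\in\{0,1\}^{N\times2}$ be the one-hot matrix of training labels, for the classes $0$ and $1$. Following [1], the scores for $\theta=(\alpha,\beta,\lambda)$ are

$$X=RY,\qquad R=(I+\lambda L)^{-1}.$$

We make the following assumption throughout.

**Assumption III.1.** Every layer satisfies $\sum_jA^{(k)}_{ij}\le1$ for all $i$, and $\lambda$ ranges over a fixed interval $[l_0,l_1]$ with $l_0>0$.

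Any other constant degree bound reduces to this one by rescaling $\lambda$.

### Loss and Label Complexity

The loss at a node $i$ of true class $c_i$ is

$$\ell_i(\theta)=-\log\frac{X_{ic_i}+\tau}{X_{i0}+X_{i1}+2\tau},$$

where $\tau\ge0$ is a fixed offset. For $\tau=0$ this is the multiclass cross-entropy of [1], and we read $0/0$ as $1/2$. Let $U$ be the set of non-training nodes. We write $F$ for the average of $\ell_i$ over $U$, and $f$ for its average over the validation nodes $i_1,\dots,i_n\in U$. Unless stated otherwise, $\alpha$ is fixed and infima are taken over $(\beta,\lambda)$.

A *learner* sees the layers, the training labels, and $n$ independent uniform nodes of $U$ with their classes. It outputs class probabilities for all nodes of $U$, by any method. The *label complexity* $n_\alpha(K,\varepsilon)$ is the least $n$ for which some learner has expected average cross-entropy on $U$ at most $\inf F+\varepsilon$, on every instance with $K$ layers. An instance has *overlap $q$* if each edge lies in at most $q$ layers. We write $n^{(q)}_\alpha(K,\varepsilon)$ for the label complexity of such instances.

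Asymptotic notation refers to $K\to\infty$. Constants may depend on $\alpha,\varepsilon,\tau,l_0,l_1$, but never on $K$ or $N$.

### Three Properties of the Scores

First, suppose all degrees of the merged graph are at most $\Lambda$. Then $P=I-L/\Lambda$ is stochastic, and the Neumann series gives

$$R=\mathbb E\,[P^{\,t}],\qquad t\text{ geometric on }\{0,1,\dots\}\text{ with mean }\lambda\Lambda.\tag{1}$$

In particular, $R$ is stochastic.

Second, let $A,A'$ be two graphs with rows $A_j,A'_j$, and let $y\in[0,1]^N$. Since $R-R'=\lambda R(L'-L)R'$ and $R'y\in[0,1]^N$,

$$|(Ry)_i-(R'y)_i|\le\lambda\sum_jR_{ij}\|A_j-A'_j\|_1.\tag{2}$$

Third, for $\tau>0$,

$$\ell_i=\log2+\log\Big(1+\frac{(RY\mathbf 1)_i}{2\tau}\Big)-\log\Big(1+\frac{(RYe_{c_i})_i}{\tau}\Big).\tag{3}$$

Both nonconstant terms are $(1/\tau)$-Lipschitz functions of a number $(Ry)_i$ with $y\in[0,1]^N$. As $\partial_\lambda R=-\lambda^{-1}R(I-R)$, the loss is $2/(\tau l_0)$-Lipschitz in $\lambda$. We can therefore fix a grid $\mathcal G\subset[l_0,l_1]$ of constant size such that rounding $\lambda$ to $\mathcal G$ changes every $\ell_i$ by at most $\varepsilon/16$.

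## IV. A Dichotomy in the Exponent

Table I summarizes the results of this section.

| | $\alpha\le0$ | $0<\alpha\le1$ | $\alpha>1$ |
|---|---|---|---|
| Examples | harmonic, geometric | arithmetic | quadratic |
| Layers needed | $\Theta(K)$ | $\Theta(1)$ | $\Theta(K)$ |
| Approximating $\inf f$ (rational $\alpha$) | NP-hard | polynomial time | NP-hard |
| Validation labels | $\Theta(K)$ | $\Theta(\log K)$ | $\Theta(K^{1-1/\alpha}\log K)$ at overlap 2 |

*Table I. Worst-case cost of a fixed small accuracy, under Assumption III.1 and with $\tau>0$.*

### A. Global Optimization

We first consider how far the stationarity guarantee of [1] can be improved. The proof is given in Appendix C.

**Theorem IV.1.**

*(i) Let $0<\alpha\le1$ and $\tau,\varepsilon>0$. There is an integer $s$, independent of $K$, $N$ and $n$, such that every instance has a point with $f\le\inf f+\varepsilon$, with $\lambda\in\mathcal G$ and with all $s\beta_k$ integers. This point uses at most $s$ layers and can be found with $O(K^s)$ runs of label propagation.*

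*(ii) Let $\alpha\notin(0,1]$ and $\tau\ge0$. For some $\varepsilon>0$, there are instances on which every point with $f\le\inf f+\varepsilon$ uses $\Omega(K)$ layers.*

*(iii) Let $\alpha\notin(0,1]$ be rational and $\tau\ge0$. For some $\varepsilon>0$, it is NP-hard to distinguish the following cases:*

- *some parameter choice classifies every validation node correctly and has $f\le\log2-\varepsilon$;*
- *no parameter choice gives any validation node a strictly larger score for its true class, so that $f\ge\log2$ everywhere.*

*Statement (iii) also holds when $\alpha$ is optimized over an interval $[-a,a]$.*

Part (i) rests on the next lemma, proved in Appendix A.

**Lemma IV.2.** *Let $0<\alpha\le1$, and let $\hat\beta$ be the empirical distribution of $s$ independent layers drawn from $\beta$. For every $i$, $\lambda$ and $y\in[0,1]^N$,*

$$\mathbb E\,\big|(R(\hat\beta)y)_i-(R(\beta)y)_i\big|\le\delta(s),$$

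*where $\delta(s)=Cs^{-\min(1-\alpha,1/2)}$ for $\alpha<1$, $\delta(s)=Cs^{-1/2}$ for $\alpha=1$, and $C$ depends only on $\alpha$ and $l_1$.*

### B. Label Complexity

We now turn to the number of validation labels. The upper bounds are proved in Appendix D and the lower bounds in Appendix E.

**Theorem IV.3.** *Fix $\alpha\in\mathbb R$ and $\tau>0$. There is $\varepsilon_0>0$ such that the following hold for each fixed $\varepsilon\in(0,\varepsilon_0]$.*

*(i) If $\alpha\le0$, then $n_\alpha(K,\varepsilon)=\Theta(K)$.*

*(ii) If $0<\alpha\le1$, then $n_\alpha(K,\varepsilon)=\Theta(\log K)$.*

*(iii) If $\alpha>1$, then*

$$n^{(1)}_\alpha(K,\varepsilon)=\Theta(K^{1-1/\alpha}),\qquad n^{(2)}_\alpha(K,\varepsilon)=\Theta(K^{1-1/\alpha}\log K),$$

$$K^{1-1/\alpha}(\log K)^{\omega(1)}\le n^{(3)}_\alpha(K,\varepsilon)\le n_\alpha(K,\varepsilon)=O(K\log K).$$

*Every upper bound is attained by minimizing $f$ to within $\varepsilon/2$. Every lower bound also holds for $\tau=0$.*

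The lower bound in (i) persists when $\alpha$ is learned over $[-a,a]$, since this can only decrease $\inf F$. The offset is essential for the sublinear upper bounds. We show in Appendix E that, for $\tau=0$, every exponent requires $\Omega(K)$ labels.

### C. Hard Instances

All our lower bounds use one construction. A *gadget* is a pair of finite lists $\mathcal A_0,\mathcal A_1$ of vectors in $\mathbb R^K_+$, such that the sum of all vectors in both lists is at most $1$ in each coordinate. Put

$$W_c=\sum_{a\in\mathcal A_c}M_\alpha(a;\beta),\qquad c=0,1.$$

The next lemma, proved in Appendix B, shows that label propagation can compare these two sums.

**Lemma IV.4.** *Let $\tau\ge0$. A gadget whose lists have length at most $h$ defines a multilayer graph on $3h$ nodes, with $2h$ fixed training labels, which satisfies Assumption III.1. The vector of layer weights of each edge belongs to one of the lists. For every $\theta$ and every non-training node $i$, if $c_i=c$, then:*

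*(a) $W_c\le W_{1-c}$ implies $X_{ic}\le X_{i,1-c}$ and $\ell_i\ge\log2$;*

*(b) $W_{1-c}+\gamma\le W_c\le4$ with $\gamma>0$ implies $X_{ic}>X_{i,1-c}$ and $\ell_i\le\log2-\varepsilon_1$, where $\varepsilon_1>0$ depends only on $\gamma,\tau,l_0,l_1$.*

For $\alpha>1$, edges shared by $q$ layers can detect the parity of $q$ bits stored in $\beta$. This lets the graph decode an error-correcting code.

A code $z:\{0,1\}^d\to\{0,1\}^m$ is *$(q,c_0,\gamma)$-smooth* if, for each $j$, a randomized nonadaptive decoder reads at most $q$ bits of $z(b)$, reads each position with probability at most $c_0/m$, and returns $b_j$ with probability at least $1/2+\gamma$, for every $b$.

**Lemma IV.5.** *Fix $\alpha>1$, $\tau\ge0$, and positive $q,c_0,\gamma$. There is $\varepsilon_0>0$ with the following property for all large $K$. If a $(q,c_0,\gamma)$-smooth code has $d$ message bits and length at most $K^{1/\alpha}$, then*

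$$n^{(q)}_\alpha(K,\varepsilon)\ge\varepsilon_0\,d\,K^{1-1/\alpha}\qquad\text{for all }\varepsilon\le\varepsilon_0.$$

The proof is in Appendix E.

## V. Conclusion

We identified the exponents for which the guarantee of [1] can be upgraded from stationarity to approximate global optimality. With bounded-degree layers and a smoothed loss, and unless P = NP, a fixed rational exponent admits a polynomial-time approximation scheme exactly when it lies in $(0,1]$. The same interval is exactly where logarithmically many validation labels suffice.

These are worst-case results for large $K$. The number $s$ in the approximation scheme can be large, and our label bounds count validation labels while holding the training labels fixed. For $\alpha>1$ and overlap at least three, we have not determined the order of the label complexity. By Lemma IV.5, an upper bound of $K^{1-1/\alpha+o(1)}$ at overlap $q$, for all fixed $\varepsilon$, would rule out binary $q$-query locally decodable codes of polynomial length.

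## Appendix A: Proof of Lemma IV.2

Let $k_1,\dots,k_s$ be the sampled layers. We distinguish two cases.

**Case $\alpha<1$.** Put $p=1/\alpha>1$ and $p'=\min(p,2)$. Fix a node $j$, and let $v_k$ be row $j$ of $A^{(k)}$ raised entrywise to the power $\alpha$. By Assumption III.1, $\|v_k\|_p\le1$. Row $j$ of $A(\alpha,\beta)$ is the entrywise power $v^p$ of $v=\sum_k\beta_kv_k$. Likewise, row $j$ of $A(\alpha,\hat\beta)$ is $\hat v^p$, where $\hat v=\frac1s\sum_rv_{k_r}$.

Independent centered random vectors $\xi_r$ in $\ell_p$ satisfy the type inequality $\mathbb E\|\sum_r\xi_r\|_p\le C_p(\sum_r\mathbb E\|\xi_r\|_p^{p'})^{1/p'}$ [22, Ch. 9]. Hence

$$\mathbb E\|\hat v-v\|_p\le2C_p\,s^{1/p'-1}.$$

By Hölder's inequality, the derivative of $v\mapsto v^p$, as a map from $\ell_p$ to $\ell_1$, has norm at most $p\|v\|_p^{p-1}$. Integrating along the segment from $v$ to $\hat v$ gives $\|\hat v^p-v^p\|_1\le p\|\hat v-v\|_p$. Now take expectations in (2), with the deterministic matrix $R(\beta)$ on the right-hand side. The claim follows because $1-1/p'=\min(1-\alpha,1/2)$.

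**Case $\alpha=1$.** Let $L^{(k)}$ be the Laplacian of layer $k$, and let $P_k=I-L^{(k)}$, which is stochastic. We use (1) with $\Lambda=1$, so that $P(\beta)=\sum_k\beta_kP_k$.

The matrix $P(\hat\beta)^t$ is the average of $P_{k_{r_1}}\cdots P_{k_{r_t}}$ over $(r_1,\dots,r_t)\in\{1,\dots,s\}^t$. A term with distinct indices has expectation $P(\beta)^t$, and the other terms form a fraction at most $t^2/(2s)$. Thus the bias of $(R(\hat\beta)y)_i$ is at most $\mathbb E[t^2]/(2s)=O(1/s)$.

By (2), changing one $k_r$ changes $(R(\hat\beta)y)_i$ by at most $2l_1/s$. The Efron–Stein inequality [23] then bounds its variance by $2l_1^2/s$. Adding the bias and the standard deviation proves the claim. ∎

## Appendix B: Proof of Lemma IV.4

Pad both lists to length $h$ with zero vectors and index them by $\mathbb Z_h$. Take three copies $U,O_0,O_1$ of $\mathbb Z_h$, and make $O_c$ the training nodes of class $c$. For $i\in U$ and $j\in O_c$, let $(A^{(k)}_{ij})_k$ be vector number $i+j$ of $\mathcal A_c$. There are no other edges.

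Each node of $U$ meets every vector of both lists once, and each node of $O_c$ meets every vector of $\mathcal A_c$ once. Assumption III.1 therefore holds.

We look for column $c$ of $X$ in the form of a vector equal to $x$ on $U$, to $x'$ on $O_c$, and to $x''$ on $O_{1-c}$. The linear system becomes

$$x'+\lambda W_c(x'-x)=1,\qquad x''+\lambda W_{1-c}(x''-x)=0,$$

$$x+\lambda W_c(x-x')+\lambda W_{1-c}(x-x'')=0.$$

Solving it, and using that $I+\lambda L$ is invertible, we get for $i\in U$

$$X_{ic}=\frac{g_c}{1+g_0+g_1},\qquad g_c=\frac{\lambda W_c}{1+\lambda W_c}.$$

Since $g_c$ increases with $W_c$, this proves (a). Under the hypothesis of (b),

$$X_{ic}-X_{i,1-c}\ge\gamma':=\frac{l_0\gamma}{3(1+4l_1)^2}.$$

Therefore

$$\ell_i=\log2-\log\Big(1+\frac{X_{ic}-X_{i,1-c}}{X_{i0}+X_{i1}+2\tau}\Big)\le\log2-\log\Big(1+\frac{\gamma'}{1+2\tau}\Big).\qquad∎$$

## Appendix C: Proof of Theorem IV.1

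### Part (i)

By Lemma IV.2 and (3), $\mathbb Ef(\hat\beta,\lambda)\le f(\beta,\lambda)+2\delta(s)/\tau$ for every $(\beta,\lambda)$. Choose $s$ with $2\delta(s)/\tau\le\varepsilon/2$. There are at most $K^s$ possible vectors $\hat\beta$. The best of them, combined with the best $\lambda\in\mathcal G$, is within $\varepsilon/2+\varepsilon/16$ of $\inf f$. By (1) with $\Lambda=1$, each candidate can be evaluated to any fixed accuracy with a constant number of propagation steps.

### Part (iii)

We reduce from the following problem, which is NP-hard for some rational $\delta_0>0$ [24]. Given a graph $H$ of maximum degree $3$ on $K$ vertices and an integer $r$, distinguish $\operatorname{ind}(H)\ge r$ from $\operatorname{ind}(H)\le r-\delta_0K$, where $\operatorname{ind}$ is the independence number. We may assume that $K$ is large and $\delta_0K\le r<K$.

We use one layer for each vertex of $H$ and a single gadget, whose non-training nodes all have class $0$ and serve as validation nodes. By Lemma IV.4, it suffices to ensure the following. In the first case, some parameter choice gives $W_1+\gamma\le W_0\le4$ for a constant $\gamma>0$. In the second, every choice gives $W_0\le W_1$.

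**Case $\alpha\le0$, or $\alpha$ optimized over $[-a,a]$.** Let $\omega=K^{-K}$, which has polynomially many bits. For a set $S$ of layers, let $a_S$ equal $\omega$ on $S$ and $1$ elsewhere, and put $\beta(S)=\sum_{k\in S}\beta_k$. For $\alpha\le0$ we have $M_\alpha(a_S;\beta)\le M_0(a_S;\beta)=\omega^{\beta(S)}$. Hence

$$M_\alpha(a_S;\beta)=1\ \text{ if }\beta(S)=0,\qquad M_\alpha(a_S;\beta)\le\frac1K\ \text{ if }\beta(S)\ge\frac1K.\tag{4}$$

Let $\mathcal A_0$ contain $a_{\{v\}}/(4K)$ for each vertex $v$. Let $\mathcal A_1$ contain $a_{\{u,v\}}/(4K)$ for each edge $uv$, together with $(r-\delta_0K/2)\mathbf 1/(4K)$. As $H$ has at most $3K/2$ edges, this is a gadget. Writing $z_v$ and $z_{uv}$ for the means of $a_{\{v\}}$ and $a_{\{u,v\}}$, we have $W_0\le1/4$ and

$$4K(W_0-W_1)=\Phi-r+\delta_0K/2,\qquad\Phi=\sum_vz_v-\sum_{uv\in E(H)}z_{uv}.$$

If $H$ has an independent set of size $r$, take $\beta$ uniform on its complement, with any $\alpha\le0$. Then (4) gives $\Phi\ge r-3/2$, so $W_0-W_1\ge\delta_0/16$ for large $K$.

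For the other direction, we claim that for every real $\alpha$ and every $\beta$,

$$\sum_{uv\in E(H)}z_{uv}\ge\sum_{uv\in E(H)}z_uz_v-9\sqrt K.\tag{5}$$

For $\alpha=0$ we have $z_{uv}=z_uz_v$. For $\alpha<0$, put $x_v=(\omega^\alpha-1)\beta_v\ge0$. Then $z_{uv}^\alpha=1+x_u+x_v\le(z_uz_v)^\alpha$, so $z_{uv}\ge z_uz_v$.

For $\alpha>0$, put $x_v=(1-\omega^\alpha)\beta_v$. At most $3\sqrt K$ edges have an endpoint with $x_v>K^{-1/2}$, and on these we use $z_{uv}\ge z_uz_v-1$. On any other edge, $x=x_u+x_v\le2/\sqrt K\le1/2$. Thus

$$z_{uv}^\alpha=1-x\ge e^{-x(1+2x)},\qquad(z_uz_v)^\alpha=(1-x_u)(1-x_v)\le e^{-x}.$$

It follows that $z_{uv}\ge(z_uz_v)^{1+4/\sqrt K}\ge z_uz_v-4/\sqrt K$, where we used $w^{1+\eta}\ge w-\eta$ for $w\in[0,1]$. Summing over the edges proves (5).

The multilinear function $\sum_vz_v-\sum_{uv}z_uz_v$ attains its maximum on $[0,1]^K$ at the indicator of a set $S$. Its value there is $|S|$ minus the number of edges inside $S$, which is at most $\operatorname{ind}(H)$. Therefore $\Phi\le\operatorname{ind}(H)+9\sqrt K$. If $\operatorname{ind}(H)\le r-\delta_0K$ and $K$ is large, then $W_0\le W_1$.

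**Case $\alpha>1$.** Put $p=1/\alpha\in(0,1)$ and $\kappa=2-2^p\in(0,1)$. On $(0,\infty)$, let $\phi_x(\xi)=1-e^{-x\xi}$ and $d\mu=\frac{p}{\Gamma(1-p)}\xi^{-1-p}d\xi$. The first identity below is the classical integral formula for $x^p$, and the second follows from $\phi_x\phi_y=\phi_x+\phi_y-\phi_{x+y}$:

$$\int\phi_x\,d\mu=x^p,\qquad\int\phi_x\phi_y\,d\mu=x^p+y^p-(x+y)^p.\tag{6}$$

Since $\phi_x$ increases with $x$, the second quantity is at least $\kappa\min(x,y)^p$. Let $J=\lceil1/\kappa\rceil$ and

$$\Phi(\beta)=\sum_v\beta_v^p-J\sum_{uv\in E(H)}\big(\beta_u^p+\beta_v^p-(\beta_u+\beta_v)^p\big).$$

Delete from each edge an endpoint of smallest weight. The remaining set $S$ is independent, and the edge terms are at least the total of $\beta_v^p$ over the deleted vertices. Hence

$$\Phi(\beta)\le\sum_{v\in S}\beta_v^p\le\operatorname{ind}(H)^{1-p}.$$

The uniform distribution on an independent set of size $r$ gives $\Phi=r^{1-p}$.

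Let $t_0=\lceil(r-\delta_0K)^{1-p}\rceil$ and $\zeta=1/(8J\lceil K^{1-p}\rceil)$. Let $\mathcal A_0$ contain $\zeta e_v$ for each vertex and $\zeta J(e_u+e_v)$ for each edge. Let $\mathcal A_1$ contain $\zeta Je_u$ and $\zeta Je_v$ for each edge, together with $\zeta t_0\mathbf 1$. Each coordinate sums to at most $\zeta(1+6J+t_0)\le1$, so this is a gadget. Moreover,

$$W_0-W_1=\zeta(\Phi-t_0),\qquad W_0\le\zeta(1+3J)K^{1-p}\le1.$$

If $\operatorname{ind}(H)\le r-\delta_0K$, then $W_0\le W_1$ for all $\beta$. If $\operatorname{ind}(H)\ge r$, the mean value theorem shows that some $\beta$ has

$$W_0-W_1\ge\zeta\big((1-p)\delta_0K^{1-p}-1\big)\ge\frac{(1-p)\delta_0}{32J}$$

for large $K$. This proves (iii).

### Part (ii)

For $\alpha>1$, use the last gadget with $H$ edgeless, $r=K$ and $1/2$ in place of $\delta_0$. Uniform weights give $f\le\log2-\varepsilon_1$. Any $\beta$ supported on at most $K/2$ layers has $\Phi\le(K/2)^{1-p}\le t_0$, and so $f\ge\log2$.

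For $\alpha\le0$, let $D=\lfloor K/2\rfloor$, and name $2D$ of the layers $(j,c)$, with $1\le j\le D$ and $c\in\{0,1\}$. Define gadget $j$ by

$$\mathcal A_c=\big(\tfrac12a_{\{(j,1-c)\}}\big),\qquad c=0,1.\tag{7}$$

Take the disjoint union of the $D$ graphs, with $h=1$. Give the non-training node of gadget $j$ an arbitrary class $b_j$, and validate on all these nodes. By (4), the uniform distribution on the layers $(j,b_j)$ gives $W_{b_j}=1/2$ and $W_{1-b_j}\le1/4$ in every gadget. Thus $\inf f\le\log2-\varepsilon_1$.

If layer $(j,b_j)$ has weight zero, then $W_{1-b_j}=1/2\ge W_{b_j}$ in gadget $j$. A vector $\beta$ with $s$ nonzero entries therefore has $f\ge(1-s/D)\log2$. In both cases, $\varepsilon=\varepsilon_1/2$ proves the claim. ∎

## Appendix D: Proof of the Upper Bounds in Theorem IV.3

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and put

$$\rho_n=\sup\ \mathbb E_\sigma\sup_\beta\Big|\frac1n\sum_{r=1}^n\sigma_r\,(Ry^{(r)})_{i_r}\Big|.$$

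The outer supremum is over the graphs under consideration, $\lambda\in[l_0,l_1]$, nodes $i_r$, and vectors $y^{(r)}\in[0,1]^N$.

Apply symmetrization and the contraction principle [22] to the two terms of (3). For fixed $\lambda$, this gives $\mathbb E\sup_\beta|f-F|\le8\rho_n/\tau$. Hence

$$\mathbb E\sup_{\beta,\lambda}|f-F|\le8|\mathcal G|\rho_n/\tau+\varepsilon/8.$$

If the right-hand side is at most $\varepsilon/4$, every $\varepsilon/2$-minimizer of $f$ has expected excess loss at most $\varepsilon$. It therefore suffices to make $\rho_n$ smaller than a given positive constant.

We will use Massart's bound [23]: for a set of $G$ vectors $v\in[0,1]^n$,

$$\mathbb E\max_v\Big|\frac1n\sum_r\sigma_rv_r\Big|\le\sqrt{2\log(2G)/n}.\tag{8}$$

### Case $0<\alpha\le1$

By Lemma IV.2, the vector $((R(\beta)y^{(r)})_{i_r})_r$ is within $\delta(s)$, in each coordinate, of an average of the at most $K^s$ vectors given by the possible $\hat\beta$. Thus

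$$\rho_n\le\delta(s)+\sqrt{2\log(2K^s)/n}.$$

A large constant $s$ and $n=O(\log K)$ suffice.

### Case $\alpha\le0$

Put $\bar\beta_k=\lceil K\beta_k\rceil/K$. This vector has the same support as $\beta$ and sum at most $2$, so it takes at most $\binom{3K}{K}\le8^K$ values. Since $M_\alpha\le M_1$, we have $A(\alpha,\beta)\le\bar A:=\sum_k\bar\beta_kA^{(k)}$ entrywise, and the degrees of $\bar A$ are at most $2$.

We use (1) with $\Lambda=2$. A step of $P$ from node $j$ can be generated from two independent uniform numbers $\xi,\xi'\in(0,1)$. Use $\xi$ to propose each $j'$ with probability $\bar A_{jj'}/2$, and move there if $A(\alpha,\beta)_{jj'}>\xi'\bar A_{jj'}$. In all other cases stay at $j$.

Fix $t$, the $2t$ uniform numbers, and $\bar\beta$. The endpoint of the walk from $i_r$ is then computed from $\beta$ by a binary decision tree of depth at most $t$. Its tests have the form $M_\alpha(a;\beta)>w$ with $w>0$. Because the support of $\beta$ is fixed, each test is either always false or a homogeneous linear inequality over that support:

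$$\sum_k\beta_k(w^\alpha-a_k^\alpha)>0\quad(\alpha<0),\qquad\sum_k\beta_k\log(a_k/w)>0\quad(\alpha=0).$$

The $n$ trees contain at most $n2^t$ tests. For $n\ge K$, Sauer's lemma bounds the number of their joint outcomes by $(en2^t/K)^K$. Allowing $\bar\beta$ to vary, the list of endpoints takes at most $(8en2^t/K)^K$ values.

Each $(Ry^{(r)})_{i_r}$ is the expectation of $y^{(r)}$ at the endpoint. Move this expectation outside the supremum, and apply (8) and Jensen's inequality with $\mathbb Et\le2l_1$. We obtain

$$\rho_n^2\le\frac2n\Big(\log2+K\log\frac{8en}K+2l_1K\log2\Big).$$

Taking $n$ to be a large constant multiple of $K$ suffices.

### Case $\alpha>1$, arbitrary overlap

Put $p=1/\alpha$, so that $\sum_k\beta_k^p\le K^{1-p}$. The mean $M_\alpha(a;\beta)$ is the $\ell_\alpha$ norm of $(a_k\beta_k^p)_k$, which is defined for all $\beta\ge0$. Since the $\ell_\alpha$ norm is at most the $\ell_1$ norm,

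$$|M_\alpha(a;\beta)-M_\alpha(a;\beta')|\le\sum_ka_k\,|\beta_k^p-(\beta'_k)^p|.\tag{9}$$

Round each $\beta_k^p$ down to a multiple of $1/(Kn)$. By (9), each row of the merged graph changes by at most $1/n$ in $\ell_1$. By (2), each $(Ry)_i$ changes by at most $l_1/n$. There are at most $(Kn+1)^K$ rounded vectors, so (8) shows that $n=O(K\log K)$ suffices.

### Case $\alpha>1$, overlap one

Here $L=\sum_k\beta_k^pL^{(k)}$. With $\Lambda=K^{1-p}$, we have $P=\sum_{k=0}^K\pi_kP_k$, where $P_k=I-L^{(k)}$ and $\pi_k=\beta_k^p/\Lambda$ for $k\ge1$, while $P_0=I$ and $\pi_0$ is the remaining mass.

Let $\nu_0=1/2$ and $\nu_k=1/(2K)$ for $k\ge1$. Using $\log x\le x^{\alpha-1}/(\alpha-1)$,

$$\mathrm{KL}(\pi\|\nu)\le\log2+\frac{K^{\alpha-1}}{\alpha-1}\sum_{k\ge1}\pi_k^\alpha=\log2+\frac1{\alpha-1}=:C_\alpha.$$

For a word $w\in\{0,\dots,K\}^t$, let $Z_w=\sum_r\sigma_r(P_{w_1}\cdots P_{w_t}y^{(r)})_{i_r}$. Then $\mathbb E_\sigma e^{\eta|Z_w|}\le2e^{\eta^2n/2}$ for $\eta>0$. The Donsker–Varadhan inequality [23] gives, for every $\beta$,

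$$\eta\,\mathbb E_{w\sim\pi^{\otimes t}}|Z_w|\le tC_\alpha+\log\mathbb E_{w\sim\nu^{\otimes t}}\,e^{\eta|Z_w|}.$$

The right-hand side does not depend on $\beta$. Take its expectation over $\sigma$, apply Jensen's inequality, optimize $\eta$, and average over $t$. This yields

$$\rho_n^2\le\frac2n\big(\log2+C_\alpha l_1K^{1-p}\big),$$

so $n=O(K^{1-p})$ suffices.

### Case $\alpha>1$, overlap two

We write each merged edge weight as a positive semidefinite quadratic form. Let $\mathcal H=L^2(\mu)$, with $\mu$, $\phi_x$ and $\kappa$ as in (6), so that $\|\phi_x\|^2=\kappa x^p$. For $a>0$ define $(V_ag)(\xi)=g(a^\alpha\xi)$, and put $V_0=0$. Then

$$\|V_ag\|^2=a\|g\|^2,\qquad V_a\phi_x=\phi_{a^\alpha x}.$$

Suppose the pair $jj'$ has weights $a,a'\ge0$ in two layers $k\ne k'$ and weight zero in the others. For $g\in\mathcal H^K$, put

$$Q_{jj'}(g)=\kappa^{-1}\big(a\|g_k\|^2+a'\|g_{k'}\|^2\big)-\langle V_ag_k,V_{a'}g_{k'}\rangle.$$

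By (6), the vector $\psi=(\phi_{\beta_1},\dots,\phi_{\beta_K})$ satisfies

$$Q_{jj'}(\psi)=A(\alpha,\beta)_{jj'},\qquad\|\psi\|^2\le\kappa K^{1-p}.$$

The inner product in $Q_{jj'}$ is at most $\frac12(a\|g_k\|^2+a'\|g_{k'}\|^2)$ in absolute value, and $\kappa<1$. Together with Assumption III.1, this gives

$$Q_{jj'}(g)\ge0,\qquad\sum_{j'\ne j}Q_{jj'}(g)\le\frac2\kappa\|g\|^2.\tag{10}$$

Round $\beta$ as above, at a cost of $l_1/n$. Then $\psi$ lies in a fixed subspace of dimension at most $K^2n$. Append one coordinate to $\psi/\sqrt{\kappa K^{1-p}}$ to obtain a unit vector $v=v(\beta)$ in a fixed space of dimension $d_0\le K^2n+1$.

For $j'\ne j$, let $E_{jj'}$ be the symmetric matrix of the form $\frac\kappa2Q_{jj'}$ on this space, ignoring the added coordinate. Put $E_{jj}=I-\sum_{j'\ne j}E_{jj'}$. These matrices do not depend on $\beta$. By (10), they are positive semidefinite and $\sum_{j'}E_{jj'}=I$.

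With $\Lambda=2K^{1-p}$, we have $P_{jj'}=v^\top E_{jj'}v$ for all $j,j'$. Therefore

$$(P^ty^{(r)})_{i_r}=(v^{\otimes t})^\top B_r\,v^{\otimes t},\qquad B_r=\sum_{j_1,\dots,j_t}y^{(r)}_{j_t}\,E_{i_rj_1}\otimes\cdots\otimes E_{j_{t-1}j_t},$$

where $B_r$ is the scalar $y^{(r)}_{i_r}$ if $t=0$. Bounding $y^{(r)}$ by $1$ and summing over $j_t,j_{t-1},\dots,j_1$ in turn shows that $0\preceq B_r\preceq I$.

For symmetric matrices of order $d_1$, the matrix Khintchine inequality states that $\mathbb E\|\sum_r\sigma_rB_r\|\le(2\|\sum_rB_r^2\|\log(2d_1))^{1/2}$ [25, Thm. 4.1.1]. We apply it with $d_1=d_0^t$. Since $v^{\otimes t}$ is a unit vector, averaging over $t$ gives

$$\rho_n\le\frac{l_1}n+\sqrt{\frac2n\Big(\log2+2l_1K^{1-p}\log(K^2n+1)\Big)}.$$

Thus $n=O(K^{1-p}\log K)$ suffices. ∎

## Appendix E: Proofs of Lemma IV.5 and of the Lower Bounds in Theorem IV.3

Say that $D$ gadgets are *shattered* if there is a constant $\varepsilon_1>0$ with the following property. For each $b\in\{0,1\}^D$, if the non-training nodes of gadget $j$ have class $b_j$, then a single choice of $(\beta,\lambda)$ gives loss at most $\log2-\varepsilon_1$ at all these nodes, in all the gadgets.

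In this situation, accuracy $\varepsilon\le\varepsilon_1/2$ requires more than $\varepsilon_1D/2$ labels. To see this, take the disjoint union of the graphs, built with a common $h$, and draw $b$ uniformly. The layers and the training labels do not depend on $b$, and $n$ validation labels reveal at most $n$ of its bits. The other bits remain uniform given everything the learner sees. Any prediction of a uniform bit has expected cross-entropy at least $\log2$, so the learner's expected loss is at least $(1-n/D)\log2$. For $n\le\varepsilon_1D/2$, this exceeds $\log2-\varepsilon_1/2$, whereas $\inf F\le\log2-\varepsilon_1$ for every $b$.

### Exponents $\alpha\le1$, and the loss without offset

For $\alpha\le0$, we showed in Appendix C that the $\lfloor K/2\rfloor$ gadgets in (7) are shattered.

For $0<\alpha\le1$, let $D=\lfloor\log_2K\rfloor$ and index $2^D$ of the layers by $b\in\{0,1\}^D$. In gadget $j$, let $\mathcal A_c$ consist of the indicator vector of $\{b:b_j=c\}$. The choice $\beta=e_b$ gives $W_{b_j}=1$ and $W_{1-b_j}=0$ for all $j$. By Lemma IV.4, the gadgets are shattered.

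For $\tau=0$ and any $\alpha>0$, replace the lists in (7) by $\mathcal A_c=(e_{(j,c)})$. The uniform distribution on the layers $(j,b_j)$ gives $W_{1-b_j}=0<W_{b_j}$, and hence zero loss by the formula for $X$ in Appendix B. So $\Omega(K)$ labels are needed, as stated after Theorem IV.3.

### Proof of Lemma IV.5

Put $p=1/\alpha$. Repeat the codeword, and let the decoder use a random copy. This preserves $(q,c_0,\gamma)$, so we may assume that $K^p/2\le m\le K^p$.

Form $B=\lfloor K/(2m)\rfloor$ disjoint blocks of $2m$ layers. Within a block, name the layers $(i,v)$, with $1\le i\le m$ and $v\in\{0,1\}$. Give each block its own $d$-bit message $b$, and call layer $(i,v)$ *active* if $v=z(b)_i$.

Let $\beta$ be uniform on the $Bm$ active layers, and put $u=(Bm)^{-p}$. For large $K$ we have $K/4\le Bm\le K/2$, and therefore $1/2\le mu\le4$.

We build one gadget for each block and each message index $j$. Let $G(z)$ be the expectation of $(-1)^{\text{output}}$ for the $j$-th decoder, so that $(-1)^{b_j}G(z(b))\ge2\gamma$. Expand

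$$G(z)=\sum_{|S|\le q}\hat G(S)\chi_S(z),\qquad\chi_S(z)=(-1)^{\sum_{i\in S}z_i}.$$

For fixed random choices, the decoder is a function of at most $q$ bits, with at most $2^q$ Fourier coefficients, each of modulus at most $1$. Hence $|\hat G(\emptyset)|\le1$, and smoothness gives

$$\sum_{S\ni i}|\hat G(S)|\le2^qc_0/m\qquad\text{for every }i.\tag{11}$$

For nonempty $S$ and $v\in\{0,1\}^S$, let $\mathbf 1_{S,v}$ be the indicator vector of the layers $(i,v_i)$, $i\in S$, of the block. If $v$ agrees with the codeword $z$ in $r$ positions, then $M_\alpha(\mathbf 1_{S,v};\beta)=ur^p$. Consequently,

$$\sum_v\chi_S(v)M_\alpha(\mathbf 1_{S,v};\beta)=u\,\Delta_{|S|}\,\chi_S(z),\qquad\Delta_t=\sum_{r=0}^t(-1)^{t-r}\binom tr r^p.$$

By (6), $\Delta_t=(-1)^{t+1}\int\phi_1^t\,d\mu\ne0$ for every $t\ge1$. This is where the nonlinearity of the mean is used. Also, $\sum_{i,v}M_\alpha(\mathbf 1_{\{i\},v};\beta)=mu$. Combining these identities,

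$$mu\,G(z)=\hat G(\emptyset)\sum_{i,v}M_\alpha(\mathbf 1_{\{i\},v};\beta)+\sum_{S\ne\emptyset}\frac{m\hat G(S)}{\Delta_{|S|}}\sum_v\chi_S(v)M_\alpha(\mathbf 1_{S,v};\beta).$$

The coefficients on the right do not depend on the messages. By (11), the absolute values of the coefficients of the terms containing any given layer sum to at most

$$C=1+\frac{4^qc_0}{\min_{1\le t\le q}|\Delta_t|}.$$

For each term with coefficient $w$, put the vector $|w|\mathbf 1_{S,v}/C$ in $\mathcal A_0$ if $w>0$, and in $\mathcal A_1$ if $w<0$. This is a gadget whose graph has overlap $q$, and $W_0-W_1=mu\,G(z)/C$. Hence $W_{b_j}-W_{1-b_j}\ge\gamma/C$. Inequality (9) with $\beta'=0$ gives $W_0+W_1\le mu\le4$.

By Lemma IV.4, these $Bd\ge dK^{1-p}/4$ gadgets are shattered. The lemma follows with $\varepsilon_0=\varepsilon_1/8$. ∎

### Exponents $\alpha>1$

We apply Lemma IV.5 to three codes.

- For $q=1$, the identity code on one bit gives $\Omega(K^{1-1/\alpha})$.
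- For $q=2$, the Hadamard code $z(b)_x=\langle b,x\rangle\bmod2$ has length $2^d$. It is $(2,2,1/2)$-smooth, by reading positions $x$ and $x+e_j$ for a uniform $x$. Taking $d=\lfloor\alpha^{-1}\log_2K\rfloor$ gives $\Omega(K^{1-1/\alpha}\log K)$.
- For $q=3$, Efremenko [26] constructs binary nonadaptive three-query locally decodable codes of length $\exp\exp O(\sqrt{\log d\log\log d})$, which tolerate a constant fraction $\delta_1$ of errors with a constant advantage $\gamma$. Such codes are $(3,3/\delta_1,\gamma)$-smooth [27]. Their length is $\exp(d^{o(1)})$, so we may take $d=(\log K)^{\omega(1)}$. The shorter codes recently given in [28] can be substituted here and improve this factor.

This completes the proof of Theorem IV.3. ∎
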